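# The possible error curves of Gaussian membership tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian projection $T$ to $\mathbb R^k$ can be used to test whether a point $p$ lies in a set $X$, by accepting when $T(p)$ is within a threshold $\tau$ of $T(X)$. We determine, up to pointwise limits, all the ways in which the probability of a false acceptance can depend on $\tau$. Once the contribution of the nearest point of $X$ is subtracted, this probability divided by $\tau^k$ is nonincreasing, for every set in every dimension. Conversely, every nondecreasing function into $[0,1]$ with this property is approached by finite sets of doubling dimension $O(k)$.

## 1 Introduction

A random linear map into a space of low dimension tends to keep a point away from a set that does not contain it. Vu, Poirion and Liberti [12] used this to shrink membership problems, in particular integer feasibility problems. They observed that one Gaussian row suffices for a countable set in exact arithmetic, but that this fails in floating point. This led them to compare the projected distance with a threshold.

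Let $T$ be a $k\times m$ matrix with independent $\mathcal N(0,1)$ entries. For $p\in\mathbb R^m$ and a nonempty $X\subseteq\mathbb R^m$, put
$$d=\inf_{x\in X}\|x-p\|,\qquad \Delta_X=\inf_{x\in X}\|T(x)-T(p)\|.$$

> **Threshold test.** Given $p$, $X$ and $\tau>0$, declare that $p\in X$ if $\Delta_X\le\tau$.

The test never rejects a point of $X$. When $d>0$, it errs with probability
$$F_X(\tau)=\mathsf{Prob}(\Delta_X\le\tau).$$
We call $F_X:(0,\infty)\to[0,1]$ the *error curve* of $X$. A user who tightens the threshold would like to know what this can do to the error, even when nothing is known about $X$. This suggests the following question, which to our knowledge has not been studied.

> **Error curve problem.** Given $k$ and $d$, which functions are limits of error curves of sets at distance $d$ from $p$?

### 1.1 Previous results

The basic estimates bound $F_X$ from above in terms of the size of $X$. For finite sets, a union bound gives the following.

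**Proposition 1.1** ([12]). *If $X$ is finite, $k\ge3$ and $0<\tau<d$, then $F_X(\tau)\le |X|(\tau/d)^k$.*

The *doubling constant* $\lambda_X$ is the least $\lambda$ such that every ball of the metric space $X$ is covered by $\lambda$ balls of half its radius. The *doubling dimension* is $\log_2\lambda_X$. Infinite sets are treated in [12] by a method of Indyk and Naor, whose nearest neighbor theorem implies the following.

**Proposition 1.2** ([7]). *There is a universal constant $C$ such that $F_X(d\sqrt k/2)\le1/2$ whenever $d>0$ and $k\ge C\log_2(2\lambda_X)$.*

For convex cones, the value of $k$ at which separation becomes likely is located in [2]. For bounded sets, Altschuler [1] proves upper bounds on the variance of $\ell^q$ versions of $\Delta_X$. When $k=1$, $\Delta_X$ is the smallest absolute value in a family of correlated Gaussian variables. Its order of magnitude is studied in [6], and Kunisky [10] conjectures which correlations make it smallest.

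The closest results we know that limit how fast such a curve can rise depend on a dimension or a cardinality. By Kneser's inequality [8], the volume of the $\tau$-neighborhood of a bounded set in $\mathbb R^n$, divided by $\tau^n$, is nonincreasing. If $X-p$ consists of unit vectors, the event $\{\Delta_X\le\tau\}$ is the $\tau$-neighborhood of a cone in a space of dimension $n=km$. The maximum of $N$ correlated standard Gaussian variables has density $O(\sqrt{\log N})$, and this growth is necessary [11, 3].

### 1.2 New results

We solve the error curve problem for all $k\ge1$ and $d>0$. Let
$$\Psi_d(\tau)=\mathsf{Prob}(d^2\chi_k^2\le\tau^2)$$
be the error curve of a single point at distance $d$. Call $F:(0,\infty)\to[0,1]$ *$d$-admissible* if
$$F\ \text{ is nondecreasing}\qquad\text{and}\qquad\frac{F(\tau)-\Psi_d(\tau)}{\tau^k}\ \text{ is nonincreasing.}$$
**The pointwise limits of error curves at distance $d$, with $m$ allowed to vary, are exactly the $d$-admissible functions.**

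In Section 2 we prove that every error curve is admissible (Theorem 2.3). The exponent is $k$ rather than $km$, and nothing depends on $|X|$ or $\lambda_X$. It follows that halving the threshold never reduces the error by more than the factor $2^k$ suggested by Proposition 1.1. It also follows that changing the threshold by a factor $1+\varepsilon$ changes the answer with probability at most $k\varepsilon$.

In Sections 3 and 4 we prove that there is no other restriction, even for finite sets of doubling dimension at most $3k$ (Theorem 4.5). Some of the resulting laws look far from Gaussian. For example, the smallest absolute value of the coordinates of a centered Gaussian vector can be arbitrarily close in law to a uniform variable on $[0,1]$.

Two ideas are borrowed. Section 2 cuts a set into disjoint normal segments, in the spirit of [8, 11]. Section 3 uses the Venetian blind construction, which goes back to Besicovitch and underlies the work of Davies [4] and Falconer [5] on sets with prescribed projections. Those results prescribe whether a subspace meets a set. We need to prescribe the density with which it does so.

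## 2 Arbitrary sets

From now on $p=0$. We first record some simple properties of admissible functions.

**Lemma 2.1.** *If $F$ is $d$-admissible, then $F\ge\Psi_d$, $F$ is continuous, and $F(\tau)/\tau^k$ is nonincreasing. A pointwise limit of $d$-admissible functions is $d$-admissible.*

*Proof.* Write $F(\tau)=\Psi_d(\tau)+c(\tau)\tau^k$. The function $c$ is nonincreasing and tends to $0$ at infinity, so $c\ge0$. A jump of $F$ would have to be upward because $F$ is nondecreasing, and downward because $c$ is nonincreasing. Next,
$$\frac{\Psi_d(\tau)}{\tau^k}=(2\pi d^2)^{-k/2}\int_{\|y\|\le1}e^{-\tau^2\|y\|^2/(2d^2)}\,dy$$
is nonincreasing, and hence so is $F(\tau)/\tau^k$. The last claim is clear. $\square$

For a finite set, the event $\{\Delta_X\le\tau\}$ is a union of cylinders in $\mathbb R^{k\times m}$. We contract a part of each cylinder toward its axis. This affects only $k$ coordinates, and the parts are chosen so that their images do not overlap.

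**Proposition 2.2.** *If $X$ is finite and $d>0$, then $F_X$ is $d$-admissible.*

*Proof.* Of two parallel vectors in $X$, we may delete one that is at least as long as the other. So let $X=\{x_0,\dots,x_n\}$ be pairwise linearly independent, with $\|x_0\|=d$. We may assume $n\ge1$. Put
$$\Delta'=\min_{1\le i\le n}\|Tx_i\|,\qquad U_\tau=\{T:\ \Delta'\le\tau<\|Tx_0\|\},$$
and $G(\tau)=\mathsf{Prob}(U_\tau)=F_X(\tau)-\Psi_d(\tau)$. Fix $\tau_1>0$. We claim that there is a constant $C=C(X,k,\tau_1)$ such that
$$G(\beta\tau)\ge\beta^kG(\tau)-C(1-\beta)^2\qquad(0<\beta<1,\ 0<\tau\le\tau_1).\tag{1}$$
This suffices. Given $\tau_0<\tau_1$, apply (1) $q$ times with $\beta=(\tau_0/\tau_1)^{1/q}$. The accumulated error is $O(1/q)$, so $G(\tau_0)\ge(\tau_0/\tau_1)^kG(\tau_1)$.

To prove (1), fix $\tau$ and $\beta$. Below, $i$ and $j$ range over $1,\dots,n$. Let $u_i=x_i/\|x_i\|$, and define the depth of $T$ in the $i$-th cylinder by
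$$h_i(T)=\frac{\tau}{\|x_i\|}-\|Tu_i\|.$$
If $0<\|Tx_i\|\le\tau$, push $T$ to the boundary of that cylinder:
$$T^{(i)}=T+h_i(T)\,\frac{Tu_i}{\|Tu_i\|}\,u_i^\top.$$
Let $D_i$ be the set of $T$ such that $0<\|Tx_i\|\le\tau$ and $\|T^{(i)}x_j\|>\tau$ for all $j\ne i$. Since $\|(T^{(i)}-T)u_j\|\le h_i(T)$, every $T\in D_i$ satisfies
$$h_j(T)\le h_j(T^{(i)})+h_i(T)<h_i(T)\qquad(j\ne i).$$
Hence the sets $D_i$ are disjoint. Let $D$ be their union.

Consider the linear map $K_i(T)=T-(1-\beta)Tu_iu_i^\top$ of $\mathbb R^{k\times m}$. It has determinant $\beta^k$ and does not increase the Frobenius norm. So it multiplies the Gaussian measure of any Borel set by at least $\beta^k$. It leaves $T^{(i)}$ unchanged, and therefore maps $D_i$ into itself. For $T\in D_i\cap U_\tau$ we have $\|K_i(T)x_i\|\le\beta\tau$. Since $\|x_0\|\le\|x_i\|$, we also have
$$\|K_i(T)x_0\|\ge\|Tx_0\|-(1-\beta)\|Tx_i\|\frac{\|x_0\|}{\|x_i\|}>\beta\tau.$$
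Thus $K_i(D_i\cap U_\tau)\subseteq D_i\cap U_{\beta\tau}$. Summing over $i$ gives
$$\mathsf{Prob}(U_{\beta\tau}\cap D)\ge\beta^k\,\mathsf{Prob}(U_\tau\cap D).\tag{2}$$

Now suppose that $T\in U_\tau\setminus D$ and $T\notin U_{\beta\tau}$. Then $\beta\tau<\Delta'\le\tau$. Let $i$ attain the minimum in $\Delta'$. Since $T\notin D_i$, some $j\neq i$ has $\|T^{(i)}x_j\|\le\tau$. Consequently
$$\beta\tau<\|Tx_i\|\le\tau,\qquad\beta\tau<\|Tx_j\|\le\tau+(1-\beta)\tau\frac{\|x_j\|}{\|x_i\|}.$$
Each condition describes a shell of volume $O(1-\beta)$ in $\mathbb R^k$, uniformly in $\tau\le\tau_1$. The pair $(Tx_i,Tx_j)$ has a bounded density, because $x_i$ and $x_j$ are linearly independent. A union bound over pairs gives
$$\mathsf{Prob}(U_{\beta\tau}\setminus D)\ge\mathsf{Prob}(U_\tau\setminus D)-C(1-\beta)^2.$$
Adding this to (2) proves (1). $\square$

The constant $C$ does not appear in the conclusion, so we can pass to infinite sets.

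**Theorem 2.3.** *For every $m$ and every $X\subseteq\mathbb R^m$ at distance $d>0$ from the origin, $F_X$ is $d$-admissible.*

*Proof.* Replacing $X$ by its closure does not change $\Delta_X$. Choose a dense sequence $x_0,x_1,\dots$ in $X$ with $\|x_0\|=d$, and let $X_n=\{x_0,\dots,x_n\}$. The variables $\Delta_{X_n}$ have no atoms and decrease to $\Delta_X$. Hence $\mathsf{Prob}(\Delta_X<\tau)=\lim_nF_{X_n}(\tau)$. By Proposition 2.2 and Lemma 2.1, this function of $\tau$ is $d$-admissible and continuous. By continuity it equals $F_X$. $\square$

**Corollary 2.4.** *For every nonempty $X$ and all $\tau,\varepsilon>0$,*
$$\mathsf{Prob}\big(\tau<\Delta_X\le(1+\varepsilon)\tau\big)\le\big(1-(1+\varepsilon)^{-k}\big)F_X\big((1+\varepsilon)\tau\big)\le k\varepsilon.$$

*Proof.* If $d=0$, then $\Delta_X=0$. Otherwise $F_X(\tau)/\tau^k$ is nonincreasing by Theorem 2.3 and Lemma 2.1. $\square$

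These proofs did not use that the norm on $\mathbb R^k$ is Euclidean. They apply to any norm on $\mathbb R^k$, if $\Psi_d$ denotes the curve of a single point for that norm. This includes the maximum norm, which corresponds to a tolerance on each projected equation.

## 3 Unions of flat patches

For the converse, we want to add points to $X$ that affect only a chosen set of projections. A single point cannot do this, since it affects every projection that nearly annihilates it. We will use many points, arranged so that their unwanted effects overlap on a set of small probability.

Fix $m\ge k+2$. Let $\mathcal G$ be the Grassmannian of $k$-dimensional subspaces of $\mathbb R^m$, with an invariant metric and the invariant probability measure $\nu$. Let $Q=[-1,1]^k$.

A *patch* is a parametrized set $\sigma=c+JQ$, where $c\in\mathbb R^m$, $J\in\mathbb R^{m\times k}$, and the matrix $(J,c)$ has rank $k+1$. In particular $0\notin\sigma$. For a $k\times m$ matrix $M$, put
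$$\ell_\sigma(M)=\begin{cases}|\det(MJ)|^{-1}&\text{if $MJ$ is invertible and }0\in M\sigma,\\0&\text{otherwise.}\end{cases}$$
This is the density at the origin of the projected patch. For an invertible $k\times k$ matrix $S$,
$$\ell_\sigma(SM)=|\det S|^{-1}\ell_\sigma(M).\tag{3}$$
So for $E\in\mathcal G$ we may define $\ell_\sigma(E)=\ell_\sigma(P)$, where the rows of $P$ are any orthonormal basis of $E$.

Let $\mathcal C$ consist of all limits in $\nu$-measure of finite nonnegative combinations of the functions $\ell_\sigma$. It is a closed convex cone of almost everywhere finite functions on $\mathcal G$, and it is invariant under $O(m)$.

**Lemma 3.1.** *Let $E_0$ be the span of the first $k$ coordinate vectors. For every neighborhood of $E_0$, there is $g\in\mathcal C$ that vanishes outside this neighborhood and satisfies $\int g\,d\nu=1$.*

*Proof.* Put $n=m-k-1$. In this proof, $|\cdot|$ applied to a vector or a matrix denotes the maximum norm or the induced operator norm.

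*Coordinates.* For $A\in\mathbb R^{k\times n}$ and $y\in\mathbb R^k$, let $M(A,y)=(I,\ A,\ -y)$. Taking row spaces identifies the pairs $(A,y)$ with an open subset of $\mathcal G$ of full measure, on which $\nu$ has a positive continuous density. Choose $0<\eta<1$ so small that
$$B=\{(A,y):\ |A|\le\eta,\ |y|\le\eta\}$$
lies in the given neighborhood.

Write points of $\mathbb R^m$ as $(u,w,z)\in\mathbb R^k\times\mathbb R^n\times\mathbb R$, and let $\pi_A(u,w,z)=u+Aw$. A *slat* of slope $L\in\mathbb R^{n\times k}$ and size $h>0$ is a patch
$$\sigma=c+\{h(u,Lu,0):u\in Q\},$$
where the center $c$ has last coordinate $1$. Its *mass* is $(2h)^k$. The volume of $\pi_A\sigma$ is its mass times $|\det(I+AL)|$. When this determinant is nonzero,
$$h^k\ell_\sigma(M(A,y))=\frac{\mathbf 1\{y\in\pi_A\sigma\}}{|\det(I+AL)|}.\tag{4}$$

*A path of slopes.* Choose a Lipschitz path $L:[0,1]\to\mathbb R^{n\times k}$ with $L(0)=0$ that visits every matrix having a single nonzero entry, of absolute value at most $n/\eta$. Let $\Lambda$ be its Lipschitz constant.

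If the only nonzero entry of a slope $L$ is $L_{ba}=s$, then $\det(I+AL)=1+sA_{ab}$. If $|A|>\eta$, some entry of $A$ exceeds $\eta/n$ in absolute value. Therefore
$$|A|>\eta\quad\Longrightarrow\quad\det(I+AL(t))=0\ \text{ for some }t.\tag{5}$$
Fix an integer $N\ge1$ and write $L_j=L(j/N)$. If $|A|\le1/(2\Lambda)$, then $|AL_j|\le1/2$ for all $j$, and so
$$\big|(I+AL_{j+1})^{-1}(I+AL_j)\big|\le1+2|A|\,|L_{j+1}-L_j|\le1+\frac1N.\tag{6}$$

*The blinds.* We construct finite families $\Sigma_0,\dots,\Sigma_N$ of slats, those of $\Sigma_j$ having slope $L_j$. Let $Z_j$ be the union of the slats in $\Sigma_j$. The family $\Sigma_0$ has one slat, of size $\eta$ and center $(0,0,1)$.

To pass from $\Sigma_j$ to $\Sigma_{j+1}$, cut each slat into $q_j^k$ equal slats. Then change the slope of each piece to $L_{j+1}$ and multiply its size by $1+1/N$, keeping its center. For any choice of the integers $q_j$:

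- each $\Sigma_j$ has total mass at most $(2e)^k$;
- if $|A|\le1/(2\Lambda)$, then $\pi_AZ_N\supseteq\dots\supseteq\pi_AZ_0=\eta Q$, by (6).

For a compact set $Z$, let $V(Z)=\{(A,y):y\in\pi_AZ\}$, and let $Z^\varepsilon$ be the closed $\varepsilon$-neighborhood of $Z$. By compactness, $V(Z^\varepsilon)$ decreases to $V(Z)$ as $\varepsilon\downarrow0$. Once $Z_j$ is built, choose $\varepsilon_j>0$ such that
$$\nu\big(V(Z_j^{\varepsilon_j})\setminus V(Z_j)\big)\le N^{-2},$$
with $\varepsilon_j\le\varepsilon_{j-1}/2$ if $j\ge1$. Then take $q_j$ so large that $Z_{j+1}\subseteq Z_j^{\varepsilon_j/2}$. This ensures $Z_N\subseteq Z_j^{\varepsilon_j}$ for all $j<N$. Hence, apart from a set of measure at most $1/N$, the set $V(Z_N)$ is contained in
$$W_N=\bigcap_{j=0}^NV(Z_j).$$

Every point of $W_N$ has $|y|\le\eta$, since $W_N\subseteq V(Z_0)$. For fixed $A$ with $|A|>\eta$, the section $\{y:(A,y)\in W_N\}$ has volume at most
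$$(2e)^k\min_{0\le j\le N}|\det(I+AL(j/N))|.$$
By (5), this tends to $0$ as $N\to\infty$. Since $\nu$ is finite and absolutely continuous, Fubini's theorem and dominated convergence give $\nu(W_N\setminus B)\to0$.

*The limit.* Let $g_N=\sum_{\sigma\in\Sigma_N}h_\sigma^k\ell_\sigma\in\mathcal C$, where $h_\sigma$ is the size of $\sigma$. By (3), its value at $(A,y)$ is the sum of the expressions (4), multiplied by $\det(MM^\top)^{1/2}$ with $M=M(A,y)$. This factor is at least $1$ and is bounded on $B$. We obtain three facts.

1. The integrals $\int_Bg_N\,d\nu$ are bounded, because the integral of (4) over $y$ is the mass of $\sigma$.
2. We have $g_N\ge(2/3)^k$ on the fixed set $\{|A|\le1/(2\Lambda),\ |y|\le\eta\}$, by the covering property and the bound $|I+AL_N|\le3/2$.
3. We have $\nu(\{g_N\ne0\}\setminus B)\to0$, because $\{g_N\neq0\}\subseteq V(Z_N)$.

By the third fact, a subsequence tends to $0$ almost everywhere outside $B$. We now use Komlós's theorem [9]: every sequence bounded in $L^1$ of a probability space has a subsequence whose arithmetic means converge almost everywhere to an integrable function. Apply it to $g_N\mathbf 1_B$ along the subsequence just chosen. The corresponding means of the $g_N$ lie in $\mathcal C$, and converge almost everywhere to an integrable function that vanishes outside $B$. This function lies in $\mathcal C$ and is nonzero by the second fact. Dividing by its integral gives $g$. $\square$

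Rotated copies of this bump function can be combined into any density.

**Theorem 3.2.** *The cone $\mathcal C$ contains every measurable function $f:\mathcal G\to[0,\infty)$.*

*Proof.* Nonnegative continuous functions are dense in measure, so assume that $f$ is continuous. Take $g$ from Lemma 3.1, supported within distance $\delta$ of $E_0$. Using Haar probability measure on $O(m)$, put
$$f_\delta(E)=\int_{O(m)}f(RE_0)\,g(R^{-1}E)\,dR.$$
The map $R\mapsto g\circ R^{-1}$ is continuous into $L^1(\nu)$. So $f_\delta$ is an $L^1$ limit of Riemann sums, all of which lie in $\mathcal C$. Thus $f_\delta\in\mathcal C$.

For each $E$ we have $\int g(R^{-1}E)\,dR=1$, and $g(R^{-1}E)$ vanishes unless $RE_0$ is within $\delta$ of $E$. Hence $f_\delta\to f$ uniformly as $\delta\to0$. $\square$

## 4 Finite sets with low doubling dimension

We now replace patches by finite sets, each placed at its own scale. Call a nonempty finite set $X\subseteq\mathbb R^m\setminus\{0\}$ *layered* if it is a union of layers $X_1,\dots,X_q$ such that:

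- each layer lies in an affine subspace of dimension at most $k$;
- for $i<j$, every vector of $X_j$ is at least ten times as long as every vector of $X_i$.

An *extension* of $X$ is a layered set obtained by appending zero or more layers. It has the same distance from the origin as $X$.

**Lemma 4.1.** *Every layered set has $\lambda_X\le5^k+1$.*

*Proof.* Consider a ball of $X$ of radius $r$, and let $X_i$ be the last layer that it meets, say at $z$. The points of $X_i$ in the ball lie in a Euclidean ball of dimension at most $k$ and radius at most $r$. By comparing volumes, a maximal subset of them with mutual distances greater than $r/2$ has at most $5^k$ elements. The balls of radius $r/2$ around these elements cover them.

Any other point $y$ of the ball satisfies $9\|y\|\le\|z-y\|\le2r$. These points form a set of diameter at most $4r/9$, so one more ball covers them. $\square$

For a finite set $X$ and $E\in\mathcal G$, put
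$$Y_X(E)=\min_{x\in X}\|Px\|^k,$$
where the rows of $P$ are an orthonormal basis of $E$, and let $Y_\emptyset=\infty$. The next lemma says that an extension can act like an independent exponential variable whose rate is any given function of $E$.

**Lemma 4.2.** *Let $m\ge k+2$, let $X\subseteq\mathbb R^m$ be layered, and let $f:\mathcal G\to[0,\infty)$ be measurable. For every finite $\mathcal S\subset(0,\infty)$ and every $\varepsilon>0$, there is an extension $X'$ of $X$ such that*
$$\Big|\nu(Y_{X'}>s)-\int_{\{Y_X>s\}}e^{-sf}\,d\nu\Big|\le\varepsilon\qquad(s\in\mathcal S).$$

*Proof.* First consider one patch $\sigma=c+JQ$ and a weight $a>0$. Let $\omega_k$ be the volume of the unit ball of $\mathbb R^k$. For $R>0$, take a Poisson process on $Q$ of intensity $aR^k/\omega_k$, and let $\Pi_R$ be its image under $u\mapsto R(c+Ju)$. We claim that for every $s>0$ and every bounded measurable $\psi$ on $\mathcal G$,
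$$\int\psi\,\mathbf 1\{Y_{\Pi_R}>s\}\,d\nu\ \longrightarrow\ \int\psi\,e^{-sa\ell_\sigma}\,d\nu\tag{7}$$
in probability as $R\to\infty$.

The point $z(E)=-(PJ)^{-1}Pc$ is defined for almost every $E$, and is unchanged if $P$ is replaced by another matrix with the same row space. Its law is therefore that of $-(TJ)^{-1}Tc$. This law is absolutely continuous, because $(TJ,Tc)$ has a density.

The event $Y_{\Pi_R}(E)>s$ says that the process has no point in the ellipsoid
$$\{u:\ \|PJ(u-z(E))\|\le s^{1/k}/R\}.$$
This ellipsoid has volume $\omega_ksR^{-k}/|\det(PJ)|$ and shrinks to $z(E)$. For almost every $E$ we have $z(E)\notin\partial Q$, and then the event has probability $e^{-sa\ell_\sigma(E)}$ for all large $R$. For almost every pair $(E,E')$ we have $z(E)\ne z(E')$. The two ellipsoids are then disjoint for large $R$, so the two events are independent. By Fubini's theorem and bounded convergence, the mean of the left side of (7) tends to the right side, and its variance tends to $0$. This proves (7).

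By Theorem 3.2 and bounded convergence, it suffices to prove the lemma for $f=\sum_{i=1}^qa_i\ell_{\sigma_i}$. Starting from $X^{(0)}=X$, we construct successive extensions $X^{(1)},\dots,X^{(q)}$. At step $i$, apply (7) to $\sigma_i$ and $a_i$, for each $s\in\mathcal S$, with
$$\psi=\mathbf 1\{Y_{X^{(i-1)}}>s\}\exp\Big(-s\sum_{j>i}a_j\ell_{\sigma_j}\Big).$$
For all large $R$, some realization of $\Pi_R$ makes each of these finitely many errors at most $\varepsilon/q$. Since $0\notin\sigma_i$, taking $R$ large also makes $X^{(i)}=X^{(i-1)}\cup\Pi_R$ an extension. Summing the errors shows that $X'=X^{(q)}$ has the required property. $\square$

Fix $d>0$. Let $\mathcal L$ be the weak closure, among probability measures on $[0,\infty)$, of the laws of $\Delta_X^k$ for layered sets $X$ at distance $d$, in all dimensions $m$. We can choose the rate in Lemma 4.2 to depend on the current projected distance. This gives an operation that preserves $\mathcal L$.

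**Lemma 4.3.** *Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous. Let $Y$ have law $\mu\in\mathcal L$, and let $\xi$ be an independent exponential variable of mean $1$. Then the law $\mu^\varphi$ of*
$$\min\{Y,\ \xi/\varphi(Y)\}$$
*belongs to $\mathcal L$, where $\xi/0=\infty$.*

*Proof.* For each $\xi>0$, the map $y\mapsto\min\{y,\xi/\varphi(y)\}$ is continuous. Hence $\mu\mapsto\mu^\varphi$ is weakly continuous, and we may assume that $\mu$ is the law of $\Delta_X^k$ for a layered set $X$ at distance $d$. Regard $X$ as a subset of $\mathbb R^m$ for every large $m$. This does not change $\mu$.

Write $T=(TT^\top)^{1/2}P$. The rows of $P$ are orthonormal, and their span $E$ has law $\nu$. Let $\alpha_m$ and $\alpha_m'$ be the $k$-th powers of the smallest and largest singular values of $T/\sqrt m$. Both tend to $1$ in probability by the law of large numbers. For every nonempty finite $Z\subseteq\mathbb R^m$,
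$$\alpha_mY_{\sqrt mZ}(E)\le\Delta_Z^k\le\alpha_m'Y_{\sqrt mZ}(E).\tag{8}$$
In particular, the law $\mu_m$ of $Y_{\sqrt mX}$ tends to $\mu$, and so $\mu_m^\varphi\to\mu^\varphi$.

Apply Lemma 4.2 to $\sqrt mX$ with $f=\varphi(Y_{\sqrt mX})$. The integral in that lemma equals $\mu_m^\varphi((s,\infty))$. Taking $\varepsilon$ small and $\mathcal S$ a sufficiently long and fine grid, we get an extension $X_m'$ of $X$ such that the law of $Y_{\sqrt mX_m'}$ is within $1/m$ of $\mu_m^\varphi$ in the Lévy metric. These laws tend to $\mu^\varphi$. By (8), so do the laws of $\Delta_{X_m'}^k$. $\square$

Iterating this operation, we can empty an interval and spread its mass uniformly below it.

**Lemma 4.4.** *Let $\mu\in\mathcal L$ and $0<a<b\le\infty$. Remove the mass of $\mu$ on $(a,b)$ and distribute it uniformly on $[0,a]$. The resulting measure belongs to $\mathcal L$.*

*Proof.* Let $\varphi$ be continuous, positive exactly on $(a,b)$, and bounded by $\varepsilon$. Let $Y_0$ have law $\mu$, and put $Y_{n+1}=\min\{Y_n,\xi_n/\varphi(Y_n)\}$ with independent exponential variables $\xi_n$ of mean $1$. By Lemma 4.3, the law of each $Y_n$ lies in $\mathcal L$. So does the law of the decreasing limit $Y_\infty$.

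States outside $(a,b)$ do not move. From a state $y\in(a,b)$, the chain eventually jumps, and the new state has density proportional to $e^{-\varphi(y)t}$ on $0<t<y$. This density is decreasing, so the jump lands in $[0,a]$ with probability at least $a/y\ge a/Y_0$. Hence a chain started in $(a,b)$ almost surely reaches $[0,a]$ and stays there.

Given the state $y$ from which it enters $[0,a]$, its final position has density proportional to $e^{-\varphi(y)t}$ on $[0,a]$. This density lies between $e^{-\varepsilon a}/a$ and $e^{\varepsilon a}/a$. As $\varepsilon\to0$, the law of $Y_\infty$ therefore tends to the required measure. $\square$

We can now prove the converse of Theorem 2.3.

**Theorem 4.5.** *Let $k\ge1$, $d>0$ and $F:(0,\infty)\to[0,1]$. The following are equivalent.*

1. *$F$ is $d$-admissible.*
2. *$F$ is a pointwise limit of error curves of sets $X_n\subseteq\mathbb R^{m_n}$ at distance $d$ from the origin.*
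3. *$F$ is a locally uniform limit of error curves of finite sets $X_n\subseteq\mathbb R^{m_n}$ at distance $d$ from the origin, with $\lambda_{X_n}\le5^k+1$.*

*Proof.* Clearly 3 implies 2. By Theorem 2.3 and Lemma 2.1, 2 implies 1.

Assume 1, and put
$$H(s)=F(s^{1/k}),\qquad H_0(s)=\Psi_d(s^{1/k}).$$
Then $H(s)=H_0(s)+c(s)s$, where $c$ is nonnegative and nonincreasing. By Lemma 2.1, $H$ is continuous on $(0,\infty)$ and tends to $1$ at infinity. It is the distribution function of a probability measure $\mu$ on $[0,\infty)$, possibly with an atom at $0$. It suffices to prove that $\mu\in\mathcal L$. Indeed, weak convergence to $\mu$ gives locally uniform convergence of distribution functions on $(0,\infty)$, and Lemma 4.1 bounds the doubling constants.

Fix $s_1>\dots>s_q>0$, and set $s_0=\infty$, $c(s_0)=0$ and $H(s_0)=1$. For $j=0,\dots,q$, we construct an atomless $\mu_j\in\mathcal L$ whose distribution function $H_j$ satisfies
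$$H_j(s_i)=H(s_i)\quad(i\le j),\qquad H_j(s)=H_0(s)+c(s_j)s\quad(0<s<s_j).$$
For $\mu_0$, take the law given by a single point at distance $d$. Given $\mu_j$, let
$$w=H(s_{j+1})-H_j(s_{j+1})=\big(c(s_{j+1})-c(s_j)\big)s_{j+1}.$$
Since $c$ is nonincreasing, $w\ge0$. Since $H$ is nondecreasing,
$$w\le H(s_j)-H_j(s_{j+1})=\mu_j\big((s_{j+1},s_j)\big).$$
If $w=0$, let $\mu_{j+1}=\mu_j$. Otherwise choose $b\in(s_{j+1},s_j]$ with $\mu_j((s_{j+1},b))=w$, and apply Lemma 4.4 to the interval $(s_{j+1},b)$. This leaves the distribution function unchanged from $b$ onward, and adds $ws/s_{j+1}$ to it for $s\le s_{j+1}$. The result is the required $\mu_{j+1}$.

Thus $\mathcal L$ contains a law whose distribution function agrees with $H$ on any given finite subset of $(0,\infty)$. Letting these subsets increase to a dense set shows that $\mu\in\mathcal L$. $\square$

If the distance is not prescribed, the answer takes a simpler form.

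**Corollary 4.6.** *A function $F:(0,\infty)\to[0,1]$ is a pointwise limit of error curves if and only if $F$ is nondecreasing and $F(\tau)/\tau^k$ is nonincreasing.*

*Proof.* Necessity follows from Theorem 2.3 and Lemma 2.1. Conversely, put $F^{(d)}=\min\{1,F+\Psi_d\}$. This function is nondecreasing, and
$$\frac{F^{(d)}(\tau)-\Psi_d(\tau)}{\tau^k}=\min\Big\{\frac{1-\Psi_d(\tau)}{\tau^k},\ \frac{F(\tau)}{\tau^k}\Big\}$$
is nonincreasing. By Theorem 4.5, some error curve is within $1/n$ of $F^{(n)}$ on $[1/n,n]$. Since $\Psi_n\to0$ pointwise, these curves tend to $F$. $\square$

The choice $F(\tau)=\min\{1,\tau^k\}$ shows that the bound $1-(1+\varepsilon)^{-k}$ in Corollary 2.4 cannot be improved. For $k=1$, it gives the Gaussian vectors announced in the introduction, whose smallest absolute coordinate is nearly uniform on $[0,1]$.

Limits are necessary in Theorem 4.5. The variable $\Delta_X$ is the product of the Frobenius norm of $T$ and an independent factor, so it is either almost surely zero or unbounded. Hence the admissible function $\min\{1,\Psi_d(\tau)+\tau^k\}$ is not itself an error curve.

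Finally, the doubling dimension in Theorem 4.5 has the optimal order in $k$. The constant function $1$ is $d$-admissible, and by Proposition 1.2 it is not a limit of error curves of sets at distance $d$ with $\log_2(2\lambda_X)\le k/C$.
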